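# Stability and Generalization of Learning Algorithms that Stop Short of Global Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Polyak-Łojasiewicz (PL) or quadratic growth (QG) condition, Charles and Papailiopoulos bounded the stability of a learning algorithm by a geometric term plus a convergence term. We determine how far each can be improved. The geometric term is $2L^2/(\mu n)$ under QG alone, whichever minimizer is selected. This removes their projection assumption and improves their QG rate from $n^{-1/2}$ to $n^{-1}$.

Our main result is that no full-batch algorithm avoids the convergence term. We construct smooth losses, all of whose empirical risks are PL with condition number $\kappa$, that force such an algorithm to record its training set in its output. Once its training error is below $n^{-O(1/\kappa)}$ times a constant, its test error is at least twice its training error. The best stability attainable with $T$ queries and training error $\epsilon$ is $\min\{e^{-\Theta(T/\kappa)}+1/n,\ \epsilon^{-\Theta(\kappa)}/n\}$, up to a factor $O(\kappa^2)$. Matching the stability of the minimizers therefore takes $\Theta(\kappa\log n)$ queries, even at constant accuracy. On the same losses, stochastic gradient descent is $O(\kappa^2/n)$-stable at every step.

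## 1 Introduction

Models trained by gradient methods on nonconvex losses often predict well on new data. One explanation is *stability*: an algorithm whose predictions barely depend on any single example cannot overfit [7]. For strongly convex losses, gradient descent (GD) and stochastic gradient descent (SGD) are stable whenever they are stopped [9, 11]. Without convexity, step-by-step stability bounds deteriorate quickly.

Charles and Papailiopoulos [9] deduced stability from convergence instead. Suppose that the losses are $L$-Lipschitz and every empirical risk is $\mu$-PL. They showed that an algorithm with optimization error $\epsilon$ on $n$ examples has uniform stability

$$O\Big(L\sqrt{\epsilon/\mu}\Big)+\frac{2L^2}{\mu n}.\tag{1}$$

This requires their Assumption 1, that the minimizers selected on neighboring data sets project onto each other. They left open how to design such a selection when there are infinitely many minimizers. Under QG, their second term is of order $n^{-1/2}$.

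The first term in (1) raises a different question. It is small only after the algorithm has converged, although under strong convexity GD is equally stable much earlier. Is convergence merely a convenient way to prove stability under PL, or is it necessary?

**Our contribution.** We first show that the second term needs neither Assumption 1 nor PL. Under QG, all minimizers of an empirical risk have the same loss on every test point, so no special selection is required.

We then show that the first term is necessary for all *full-batch* algorithms, which see the data only through local queries to the empirical risk. These include GD, momentum and Newton methods, randomized coordinate descent, and their noisy variants. A full-batch algorithm that makes constant progress must either lose a factor exponential in the condition number $\kappa$ or make $\Omega(\kappa\log n)$ queries. Thus the iteration count given for GD in [9, Figure 2] is optimal in this class. The instability also produces an actual generalization gap.

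Finally, SGD is stable at all times on our examples. The separation of SGD from GD in [9, Section 6] uses several local minima and specially placed initial points. Ours holds within the PL class and against every full-batch algorithm.

**Prior work.** Lei and Ying [13] bound the expected generalization gap under PL and smoothness by a $1/n$ term plus $O(\kappa)$ times the optimization error. Nguyen-Cung and Nguyen [14] obtain high-probability excess risk bounds under QG without assuming that the selected minimizer is stable. They work with differences of the optimal empirical value, as does our proof that every selection is stable.

Chen, Jin and Yu [10] established trade-offs between stability and convergence for convex losses. Attia and Koren [3, 4] showed that acceleration can be exponentially unstable in that setting, but that it can be stabilized. Zhang et al. [18] proved stability lower bounds for SGD itself. Closest to our lower bounds is the work of Amir, Carmon, Koren and Livni [1], following [2]. They showed that full-batch methods need polynomially more iterations than SGD on nonsmooth convex losses.

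Our construction borrows robust chains and random rotations from Carmon et al. [8]. Geometrically shrinking links come from the PL optimization lower bound of Yue, Fang and Lin [17]. A loss that decodes the sample from the iterate appears in [15]. The new step is to glue together one chain per data set while keeping every empirical risk PL.

## 2 Preliminaries

Norms are Euclidean, and $c,C$ denote positive absolute constants that may change between occurrences. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. A bound on $\nabla^2h$ means a bound on the local Lipschitz constant of $\nabla h$.

For a data set $S$, which may contain repetitions, let $f_S(w)=\frac1{|S|}\sum_{z\in S}\ell(w;z)$. Write $f_S^*$ for its minimum and $X_S$ for its set of minimizers. The expected risk is $R[w]=\mathbb E_{z\sim\mathcal D}\,\ell(w;z)$.

**Definition 2.1 (Uniform stability).** The stability $\epsilon_{stab}$ of an algorithm $\mathcal A$ is the supremum of $\mathbb E[\ell(\mathcal A(S);z)-\ell(\mathcal A(S');z)]$ over all $z$ and all $S,S'$ of size $n$ that differ in one example.

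The expected generalization gap is at most $\epsilon_{stab}$ [7, 11].

**Definition 2.2 (PL and QG).** The function $f_S$ is $\mu$-PL if $\frac12\|\nabla f_S\|^2\ge\mu(f_S-f_S^*)$. It is $\mu$-QG if $X_S\neq\emptyset$ and $f_S(w)-f_S^*\ge\frac\mu2\operatorname{dist}(w,X_S)^2$.

For smooth functions on $\mathbb R^d$, PL implies QG [12]. When discussing algorithms, we rescale the loss and the parameters as follows.

**Definition 2.3.** The class $\mathcal P_\kappa$ consists of the losses on $\mathbb R^d$, in any dimension, such that every $\ell(\cdot;z)$ is $1$-smooth and, for every data set $S$ of every size, $f_S$ is $(1/\kappa)$-PL with $f_S(0)-f_S^*\le1$.

These losses are $5\sqrt\kappa$-Lipschitz on a ball containing a minimizer of every $f_S$ (Appendix A.2). The second term of (1) is then $O(\kappa^2/n)$.

**Definition 2.4 (Full-batch algorithm).** A full-batch algorithm knows $d,n,\kappa$ and may use randomness. It adaptively queries $w_1,\dots,w_T\in\mathbb R^d$ and outputs $w_{T+1}$. Each query reveals the germ of $f_S$ at that point, including its value and any derivatives. The algorithm has *error $\epsilon$* if $\mathbb E f_S(w_{T+1})-f_S^*\le\epsilon$ for every loss in $\mathcal P_\kappa$ and every $S$ of size $n$.

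We will use the dimension-free form of Whitney's extension theorem.

**Theorem 2.5 ([16, 5]).** Let $E$ be a nonempty subset of a Hilbert space. Suppose that a scalar function $g$ and a vector field $G$ on $E$ satisfy, for all $v,v'\in E$,

$$\|G(v)-G(v')\|\le M\|v-v'\|,\qquad |g(v)-g(v')-\langle G(v'),v-v'\rangle|\le M\|v-v'\|^2.$$

Then some $CM$-smooth function $H$ on the whole space has $H=g$ and $\nabla H=G$ on $E$.

## 3 Stability of Arbitrary Global Minima

We begin with the geometric term. All omitted proofs are in Appendix A.

**Theorem 3.1.** Let each $\ell(\cdot;z)$ be $L$-Lipschitz on a closed set $\mathcal X$, and let every $f_S$ be $\mu$-QG on $\mathcal X$. Then every $\ell(\cdot;z)$ is constant on every $X_S$. Any algorithm with outputs in $\mathcal X$ satisfies the following.

**Case 1:** If $\mathbb E\operatorname{dist}(\mathcal A(S),X_S)\le\epsilon$ for all $S$ of size $n$, then

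$$\epsilon_{stab}\le2L\epsilon+\frac{2L^2}{\mu n}.$$

**Case 2:** If $\mathbb Ef_S(\mathcal A(S))-f_S^*\le\epsilon$ for all $S$ of size $n$, then

$$\epsilon_{stab}\le2L\sqrt{\frac{2\epsilon}\mu}+\frac{2L^2}{\mu n}.$$

If QG is assumed only for data sets of size $n$, both bounds hold with $12L^2/(\mu n)$ as their last term.

**Remark 3.1.** The constant in $2L^2/(\mu n)$ is asymptotically sharp. Let $L'=(1-1/n)L$, and take $\ell(w;z)=\frac\mu2w^2-zw$ for $|w|\le L/(\mu n)$ and $|z|\le L'$. The data sets $(0,\dots,0,\pm L')$ have minimizers $\pm L'/(\mu n)$, whose losses at $z=L'$ differ by $2L'^2/(\mu n)$.

## 4 The Instability of Full-Batch Methods

We turn to the convergence term. GD is stable very early, before two runs can separate, and very late, once both have converged.

**Proposition 4.1.** On $\mathcal P_\kappa$, $t$ steps of GD from the origin with step size $1$ have error $e^{-t/\kappa}$ and

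$$\epsilon_{stab}\le C\kappa^2\min\Big\{e^{-t/(2\kappa)}+\frac1n,\ \frac{2^t}n\Big\}.$$

Our main theorem says that no full-batch method does essentially better.

**Theorem 4.2.** Let $\kappa\ge C$, $n\ge2$ and $0<\epsilon\le c$. Every full-batch algorithm with $T$ queries and error $\epsilon$ satisfies

$$\sup_{\ell\in\mathcal P_\kappa}\epsilon_{stab}\ \ge\ c\min\Big\{e^{-CT/\kappa}+\frac1n,\ \frac{\epsilon^{-c\kappa}}n\Big\}.$$

Conversely, if $T\ge\kappa\log(1/\epsilon)$, then GD with either $T$ or $\lceil\kappa\log(1/\epsilon)\rceil$ steps has error $\epsilon$ and

$$\sup_{\ell\in\mathcal P_\kappa}\epsilon_{stab}\ \le\ C\kappa^2\min\Big\{e^{-T/(2\kappa)}+\frac1n,\ \frac{\epsilon^{-\kappa}}n\Big\}.$$

Since $c\,\epsilon^{-c\kappa}>\kappa^3$ for large $\kappa$, we obtain the following.

**Corollary 4.3.** Let $\kappa\ge C$ and $n\ge\kappa^6$. A full-batch algorithm with error $c$ and stability at most $\kappa^3/n$ on $\mathcal P_\kappa$ makes $\Omega(\kappa\log n)$ queries. GD attains these guarantees with $O(\kappa\log n)$ queries.

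Constant error alone costs only $O(\kappa)$ queries, so the factor $\log n$ is paid entirely for stability. An unstable algorithm might still generalize, but the next theorem exhibits a real gap.

**Theorem 4.4.** Let $\kappa\ge C$ and $n\ge2$. For every full-batch algorithm with $T$ queries, there are a loss in $\mathcal P_\kappa$, with all $f_S^*=0$, and a distribution $\mathcal D$ with the following property. With probability at least $0.9$ over $S\sim\mathcal D^n$ and the algorithm, the output $w$ satisfies $f_S(w)\ge ce^{-CT/\kappa}$ and

$$f_S(w)\le c\,n^{-C/\kappa}\quad\Longrightarrow\quad R[w]\ge2f_S(w).$$

The dimension is at most $\operatorname{poly}(n,\kappa,T)\,e^{CT/\kappa}$.

**Remark 4.1.** For $\kappa$ of order $\log n$, the threshold is a constant. Every full-batch method that reaches it in $O(\kappa)$ queries, as GD does, then has a constant generalization gap. In general the gap is at least the optimization error, which shows that the linear dependence on that error in [13] is necessary.

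## 5 A PL Loss That Records Its Training Set

Each data set gets its own chain of hidden directions, which an algorithm discovers one at a time. The first links of two chains differ by as little as $1/n$. The difference doubles with each link, so after about $\log_2n$ links the loss can identify the training set.

### 5.1 A Single Chain

Fix $k\ge4$ and an integer $K$. For $1\le j\le K$, let $s_j>0$ satisfy $s_j^2=(1-e^{-1/k})e^{-(j-1)/k}$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let

$$\Phi(u)=\frac14\int_{-\infty}^u\min\{1,(t+3)_+,(2-t)_+\}\,dt,$$

which increases from $0$ to $1$. For $\xi\in\mathbb R^K$, put $u_j=\xi_j/s_j$ and $u_0=1$, and define

$$F(\xi)=\sum_{j=1}^Ks_j^2\Big[1-\Psi(u_{j-1})\Phi(u_j)+\tfrac12(-1-u_j)_+^2\Big].$$

**Lemma 5.1.** The function $F$ is nonnegative and $C$-smooth, with $F(0)\le1$. Moreover:

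- (a) $0\le-\partial_jF\le Cs_j+|\xi_j|$, and $\partial_jF=0$ if $u_j\ge2$.
- (b) If $j\ge2$ and $|u_{j-1}|,|u_j|\le\frac12$, then $\partial_jF=0$. If $|u_1|\le\frac12$, then $\partial_1F=-s_1/4$.
- (c) $\frac14\sum_{j:\,u_j\le1/2}s_j^2\le F\le Ck\|\nabla F\|^2$.

### 5.2 One Chain for Each Data Set

The construction takes the following input:

- a finite example space $Z$ and a map $\varphi:Z\to\mathbb R^D$ with $\|\varphi(z)\|\le2$;
- an integer $m\ge0$ with $K\ge m+1+k$;
- a nonempty family $\mathcal S$ of unordered data sets of size $n$, such that the vectors $b_1(S)=\frac1n\sum_{z\in S}\varphi(z)$ have unit norm, nonnegative inner products, and pairwise distances at least $2^{-m}$.

Pad with zero coordinates so that $D\ge C\log(2|\mathcal S|)$. We can then choose unit vectors $\bar b(S)$, orthogonal to a fixed unit vector $e_0$, whose pairwise inner products lie in $[-\frac12,\frac12]$. For $j\ge2$, put

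$$\alpha_j=\min\{1,2^{j-2-m}\},\qquad b_j(S)=\sqrt{1-\alpha_j^2}\,e_0+\alpha_j\bar b(S).$$

Let $N=K(D+1)$. Write $v\in\mathbb R^N$ as $K$ blocks $(x_j,y_j)\in\mathbb R\times\mathbb R^D$. Let $a_j(S)$ be the unit vector equal to $(1,b_j(S))/\sqrt2$ in block $j$ and zero elsewhere. Define

$$V_S=\operatorname{span}\{a_1(S),\dots,a_K(S)\},\qquad \xi^S_j(v)=\sqrt2\langle a_j(S),v\rangle=x_j+\langle b_j(S),y_j\rangle.$$

**Lemma 5.2.** There are functions $F_z:\mathbb R^N\to[0,\infty)$ for $z\in Z$, a map $\gamma:\mathbb R^N\to[0,\infty)^K$, and a number $\eta\in[c2^{-m}s_K,\ s_K/1000]$ such that:

- (a) Each $F_z$ is $C$-smooth, $F_z(0)\le1$, and $F_z\le2F_{z'}$ for all $z,z'$.
- (b) For all $z$ and $j$, at every point $v$,
$$\frac{\partial F_z}{\partial x_j}\le-\frac{\gamma_j}2,\qquad F_z\le Ck\|\gamma\|^2,\qquad\langle\nabla F_z,v\rangle\ge-C\|\gamma\|.$$
- (c) If $S\in\mathcal S$ and $\operatorname{dist}(v,V_S)<\eta$, then $\frac1n\sum_{z\in S}F_z(v)=F(\xi^S(v))$.

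Since $\gamma$ does not depend on $z$, part (b) survives averaging over any data set. Part (c) says that queries near $V_S$ reveal nothing about the other chains.

### 5.3 The Loss

Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. The function

$$\nu_S(q)=\Psi(8\|q\|)\,\chi\Big(8\Big\|\frac q{\|q\|}-\bar b(S)\Big\|\Big),\qquad\nu_S(0)=0,$$

detects the direction $\bar b(S)$. For each $z$, choose a subfamily $\mathcal S_z\subseteq\{S\in\mathcal S:z\notin S\}$, and set

$$M_z(v)=\sum_{j=m+2}^Ks_j^2\sum_{S\in\mathcal S_z}\nu_S(y_j/s_j),\qquad W=\sum_{j=m+2}^Ks_j^2\in\big[\tfrac13e^{-m/k},1\big].$$

Let $\theta(t)=\int_0^t\min\{1,(2-u)_+\}\,du$. For absolute constants $r_0\ge2$ and $C_1\ge1$, define on $\mathbb R^d$

$$P(w)=C_1(\|w\|-r_0)_+^2,\qquad\omega(w)=\chi\big(\|w\|/(2r_0)\big).$$

Take $U\in\mathbb R^{d\times N}$ with orthonormal columns, and evaluate $F_z$ and $M_z$ at $v=U^\top w$. Define

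$$\tilde\ell(w;z)=P+\omega F_z+J_z,\qquad J_z=10\,\omega\,\theta\Big(\frac{F_z+P}W\Big)M_z,$$

and write $\tilde f_S$ for the empirical risk of $\tilde\ell$. The terms $P$ and $\omega$ make distant queries uninformative. The term $J_z\in[0,15]$ penalizes unseen examples in proportion to the remaining training error.

**Lemma 5.3.** For suitable absolute constants $r_0,C_1,C_2,C_3$, the loss $\ell=\tilde\ell/C_2$ belongs to $\mathcal P_\kappa$ with $\kappa=C_3k$. Every $f_S^*$ is zero, and $0\le\ell(w;z)\le22\,\ell(w;z')$ for all $w,z,z'$.

**Lemma 5.4.** Fix a full-batch algorithm with $T$ queries. Let $K\ge T+1+k$, and let $U$ be uniformly random. There is a random variable $\mathcal E\ge\frac1{12}e^{-T/k}$ whose law depends only on the algorithm and on $n,k,K,d$, with the following property. For each $S\in\mathcal S$, it can be coupled with the output $w$ on $S$ so that, except with probability

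$$p=\frac{C(T+1)N}{\eta^2(d-T)},$$

all of the following hold:

- (a) $\tilde f_S(w)=\mathcal E$.
- (b) $J_z(w)=0$ whenever $S\notin\mathcal S_z$.
- (c) $J_z(w)\ge\frac52\mathcal E$ whenever $S\in\mathcal S_z$ and $\mathcal E\le W/8$.

## 6 Stability of Stochastic Methods

Access to individual examples removes the obstruction.

**Theorem 6.1.** On any loss from Lemma 5.3, run SGD from the origin with step size $1/\kappa$, sampling with replacement. At every step $t$,

$$\mathbb Ef_S(w_t)\le(1-\kappa^{-2})^t\qquad\text{and}\qquad\epsilon_{stab}\le\frac{C\kappa^2}n.$$

*Proof.* Nonnegativity and smoothness give $\|\nabla\ell\|^2\le2\ell$. By smoothness and PL, a random step from $w$ has expected risk at most

$$f_S(w)-\kappa^{-1}\|\nabla f_S(w)\|^2+\kappa^{-2}f_S(w)\le(1-\kappa^{-2})f_S(w).$$

Since $\ell(\cdot;z)\le22f_S$, a step on any prescribed example multiplies $f_S$ by at most $C$.

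Couple the runs on $S$ and $S'$ by using the same indices. They agree unless the index where the sets differ is drawn. Summing over the times at which it may be drawn gives

$$\mathbb E[\ell(w_t;z)-\ell(w'_t;z)]\le\frac{Ct}n(1-\kappa^{-2})^{t-1}\le\frac{C\kappa^2}n.\qquad\square$$

**Remark 6.1.** Subsampling helps on all of $\mathcal P_\kappa$. Draw $b=\lceil C\kappa^2/\epsilon\rceil$ examples with replacement, and run GD on them for $\lceil2\kappa\log b\rceil$ steps. Proposition 4.1 gives stability $O(\kappa^2/b)$ with respect to the batch. Applying the generalization bound to the uniform distribution on $S$ gives error $\epsilon$. Neighboring data sets produce batches that differ in $b/n$ entries on average, so $\epsilon_{stab}=O(\kappa^2/n)$. Neither the batch size nor the number of steps depends on $n$.

## 7 Conclusion

The geometric term in (1) holds under weaker assumptions than were known. The convergence term reflects a limitation shared by all full-batch algorithms. Several questions remain.

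**Sharp constants:** The two sides of Theorem 4.2 differ by a factor $O(\kappa^2)$ and by the constants in the exponents. Does GD attain the best constants?

**Natural losses:** Our losses are synthetic and have many minimizers. Does the lower bound persist with a unique minimizer, or for a standard network architecture?

**Intermediate batch sizes:** How does the trade-off change when every query must average at least $b$ examples?

## A Omitted Proofs

### A.1 Proof of Theorem 3.1

We use a standard perturbation estimate (cf. [6]). Suppose that $g$ is $\mu$-QG, $g-f$ is $a$-Lipschitz, and $w$ minimizes $f$. If $w'$ is a nearest minimizer of $g$, then $\frac\mu2\|w-w'\|^2\le g(w)-g(w')\le a\|w-w'\|$. Hence

$$\|w-w'\|\le2a/\mu,\qquad g(w)-g^*\le2a^2/\mu.\tag{2}$$

Let $|S|=n$, and let $S_q$ consist of $q$ copies of $S$ and one copy of $z$. Apply (2) with $g=f_{S_q}$, $f=\frac{qn}{qn+1}f_S$ and $a=L/(qn+1)$. For every $w\in X_S$,

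$$0\le\ell(w;z)+qnf_S^*-(qn+1)f_{S_q}^*\le\frac{2L^2}{\mu(qn+1)}.\tag{3}$$

Only $\ell(w;z)$ depends on $w$. Letting $q\to\infty$ shows that it is constant on $X_S$.

Now let $S,S'$ be neighbors, and let $h$ be the infimum of $\|w-w'\|$ over $w\in X_S$ and $w'\in X_{S'}$. For any such pair, QG gives

$$\mu h^2\le[f_{S'}(w)-f_{S'}(w')]+[f_S(w')-f_S(w)]\le\frac{2L}n\|w-w'\|.$$

Taking the infimum gives $h\le2L/(\mu n)$. The constant values of $\ell(\cdot;z)$ on the two sets therefore differ by at most $2L^2/(\mu n)$. Projecting each output onto its minimizer set proves Case 1. Case 2 follows by QG and Jensen's inequality.

If QG holds only at size $n$, let $S_i$ be $S$ with $z_i$ replaced by $z$. For $w\in X_S$, (2) with $a=2L/n$ gives

$$0\le\ell(w;z)-\ell(w;z_i)+nf_S^*-nf_{S_i}^*\le\frac{8L^2}{\mu n}.$$

Averaging over $i$ turns $\ell(w;z_i)$ into $f_S^*$. Thus $\ell(\cdot;z)$ varies by at most $8L^2/(\mu n)$ on $X_S$. By (2), every point of $X_{S'}$ is within $4L/(\mu n)$ of $X_S$. Together these give $12L^2/(\mu n)$. $\square$

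### A.2 Proof of Proposition 4.1

Let $\Delta_t=f_S(w_t)-f_S^*$. Smoothness and PL give $\Delta_t-\Delta_{t+1}\ge\frac12\|\nabla f_S(w_t)\|^2\ge\Delta_t/\kappa$, which proves the error bound. When $\Delta_t>0$, they also give

$$\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\ge\frac{\|\nabla f_S(w_t)\|^2}{4\sqrt{\Delta_t}}\ge\frac{\|w_{t+1}-w_t\|}{\sqrt{8\kappa}}.$$

So from any starting point, GD converges to a minimizer $w_\infty$ with

$$\|w_t-w_\infty\|\le\sqrt{8\kappa\Delta_t}.\tag{4}$$

Runs from the origin stay in the ball of radius $\sqrt{8\kappa}$. Definition 2.3 for singletons gives $\|\nabla\ell(0;z)\|\le\sqrt2$, so the losses are $L$-Lipschitz on this ball with $L=5\sqrt\kappa$.

Runs on neighbors $S,S'$ satisfy $\|w_{t+1}-w'_{t+1}\|\le2\|w_t-w'_t\|+2L/n$. Hence $\epsilon_{stab}\le2^{t+1}L^2/n$.

For the other bound, PL for $f_{S_q}$ gives (3) with right side $\kappa\|\nabla\ell(w;z)\|^2/(2(qn+1))$. Thus losses are again constant on minimizer sets. Since $\|\nabla f_{S'}(w_\infty)\|\le2L/n$, PL and (4) place a point of $X_{S'}$ within $h=4\kappa L/n$ of $w_\infty$. If $n\ge\kappa$, then

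$$|\ell(w_\infty;z)-\ell(w'_\infty;z)|\le Lh+h^2/2\le C\kappa^2/n.$$

If $n<\kappa$, the final bound follows from Lipschitz continuity on the ball. By (4), replacing the limits by the iterates adds at most $2L\sqrt{8\kappa}\,e^{-t/(2\kappa)}$. $\square$

### A.3 Proof of Lemma 5.1

Each summand is nonnegative and $C$-smooth, and each coordinate occurs in at most two summands. Also $F(0)\le\sum_js_j^2\le1$. Parts (a) and (b) follow from

$$-\partial_jF=s_j\Psi(u_{j-1})\Phi'(u_j)+\frac{s_{j+1}^2}{s_j}\Psi'(u_j)\Phi(u_{j+1})+s_j(-1-u_j)_+,$$

where all three terms are nonnegative and the middle one is absent for $j=K$. The lower bound in (c) follows from $\Phi(\frac12)=\frac34$.

For the upper bound, let $i$ be the first index with $u_i<1$, or $K+1$ if there is none. For $j<i$, the $j$th summand is

$$s_j^2(1-\Phi(u_j))=2s_j^2\Phi'(u_j)^2\le2(\partial_jF)^2.$$

If $i\le K$, then $-\partial_iF\ge s_i/4$, by the first term when $u_i\ge-2$ and by the third otherwise. Since $\sum_{j\ge i}s_j^2\le2ks_i^2$, the remaining summands total at most $32k(\partial_iF)^2+\frac12\sum_{j\ge i}(\partial_jF)^2$. $\square$

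### A.4 Proof of Lemma 5.2

**Gluing.** Set $y_0=0$ and $b_0(S)=0$. For distinct $S,S'\in\mathcal S$, let $d_j=\|b_j(S)-b_j(S')\|$. By construction $d_j\ge2^{-m}$, and $d_j\le2d_{j-1}$ for $j\ge2$. The angle between $b_j(S)$ and $b_j(S')$ is at most $2\pi/3$, so $\operatorname{dist}(b_j(S),\mathbb Rb_j(S'))\ge d_j/2$.

Fix $j$ and put $\eta_0=2^{-m}/100$. Define

$$E_S=\mathbb Rb_{j-1}(S)\times\mathbb Rb_j(S),\qquad\mathcal N_S=\{Y\in\mathbb R^{2D}:\tfrac13\le\|Y\|\le1,\ \operatorname{dist}(Y,E_S)\le\eta_0\}.$$

On $\mathcal N_S$, prescribe the value and gradient of the linear function $(q',q)\mapsto\langle b_j(S),q\rangle$. We check the hypotheses of Theorem 2.5, which are trivial within one set $\mathcal N_S$.

Take $Y=(q',q)\in\mathcal N_S$ and $Y'\in\mathcal N_{S'}$ with $S\ne S'$. The projection of $Y$ onto $E_S$ has norm at least $0.3$, so its distance from $E_{S'}$ is at least $0.3\,d_j/4$. Hence

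$$\|Y-Y'\|\ge0.075\,d_j-2\eta_0\ge d_j/20.$$

The prescribed gradients differ by $d_j$. The vector $q$ is within $\eta_0$ of $tb_j(S)$ for some $|t|\le1$, so the Taylor remainder is

$$|\langle b_j(S)-b_j(S'),q\rangle|\le d_j^2/2+\eta_0d_j\le d_j^2.$$

Theorem 2.5 with $M=400$ gives a $C$-smooth extension $H_j$. Its value and gradient are bounded by $C$ on the unit ball.

For $\rho=\|(a,a',Y)\|>0$, define $\hat H_j(a,a',Y)=\rho H_j(Y/\rho)$. This function is positively homogeneous of degree one. For an absolute constant $C_0\ge2$,

$$|\hat H_j|\le C_0\rho,\qquad\|\nabla\hat H_j\|\le C_0,\qquad\|\nabla^2\hat H_j\|\le C_0/\rho.$$

**Definition of $F_z$.** Let $\delta\le1/16$ be a sufficiently small constant, depending only on $C_0$ and $\chi$. Put

$$h_j=\hat H_j(\delta s_j,\delta x_j,y_{j-1},y_j),\qquad\zeta=\chi(8x_1/s_1)\,\chi\big(\|y_1\|/(\delta s_1)\big),$$

and let $\rho_j$ be the norm of the argument of $\hat H_j$. Define $F_z=F\circ\pi^z$, where

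$$\pi_1^z=x_1+(1-\zeta)h_1+\zeta\langle\varphi(z),y_1\rangle,\qquad\pi_j^z=x_j+h_j\quad(j\ge2).$$

On the support of $\zeta$, we have $|x_1|\le s_1/4$, and both $|h_1|$ and $|\langle\varphi(z),y_1\rangle|$ are at most $3C_0\delta s_1$. Also $|\partial_{x_j}h_j|\le C_0\delta$ and $|\partial_{x_1}\zeta|\le8\|\chi'\|_\infty/s_1$. For small $\delta$, it follows that

$$|\pi_1^z|\le s_1/2\ \text{ on the support of }\zeta,\qquad\partial_{x_j}\pi_j^z\ge\tfrac12\ \text{ everywhere}.\tag{5}$$

From now on $C$ may depend on $\delta$.

**Part (a).** The product and chain rules give

$$\|\nabla\pi_j^z\|\le C,\qquad\|\nabla^2\pi_j^z\|\le C/\rho_j,\qquad s_j+|\pi_j^z|\le C\rho_j.$$

For $j=1$ this uses that $\rho_1$ is of order $s_1$ on the support of $\zeta$. Lemma 5.1(a) now gives $|\partial_jF|\,\|\nabla^2\pi_j^z\|\le C$. Each block enters at most two coordinates of $\pi^z$. Therefore both the Jacobian of $\pi^z$ and $\sum_j\partial_jF\,\nabla^2\pi_j^z$ have operator norm at most $C$, and $F_z$ is $C$-smooth.

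The function $F_z$ depends on $z$ only where $\zeta\ne0$. There, (5) and Lemma 5.1(b,c) give $|F_z-F_{z'}|\le s_1^2/4\le F_{z'}$. At the origin, $|\pi_j^z|\le C_0\delta s_j\le s_j$, so $F_z(0)\le1$.

**Part (b).** By (5) and Lemma 5.1(b), the vector $\gamma=-\nabla F(\pi^z)$ does not depend on $z$. The variable $x_j$ enters only $\pi_j^z$, so (5) gives the first inequality. The second is Lemma 5.1(c).

Euler's identity for $\hat H_j$ gives $\langle\nabla\pi_j^z,v\rangle\le\pi_j^z+Cs_j$. For $j=1$ on the support of $\zeta$, the same bound holds because the first block has norm at most $s_1$. Since $\gamma_j=0$ when $\pi_j^z\ge2s_j$,

$$\langle\nabla F_z,v\rangle\ge-C\sum_j\gamma_js_j\ge-C\|\gamma\|.$$

**Part (c).** Set $\eta=\delta\eta_0s_K$. Let $\operatorname{dist}(v,V_S)<\eta$, and write $\xi=\xi^S(v)$. Then $|x_j|\le\|y_j\|+2\eta$ for all $j$. Call $j$ *quiet* if $\|(y_{j-1},y_j)\|\le\delta s_j$.

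If $j$ is not quiet, then $\delta s_j\le\rho_j\le3\|(y_{j-1},y_j)\|$. Thus $(y_{j-1},y_j)/\rho_j\in\mathcal N_S$ and $h_j=\langle b_j(S),y_j\rangle$. For $j\ge2$, this means $\pi_j^z=\xi_j$.

If $j\ge2$ is quiet, then $|\xi_{j-1}|$, $|\xi_j|$ and $|\pi_j^z|$ are at most $(2+2C_0)\delta s_j\le s_j/2$. Starting from $\xi$, replace $\xi_j$ by $\pi_j^z$ for $j=K,\dots,2$, in that order. By Lemma 5.1(b), no replacement changes $F$.

Finally, if $1$ is quiet then $\zeta=1$, and otherwise $h_1=\langle b_1(S),y_1\rangle$. In both cases $\pi_1^z$ averages to $\xi_1$ over $S$. Wherever $\pi_1^z$ depends on $z$, all its values lie in an interval on which $F$ is affine in its first coordinate. Hence $F_z$ averages to $F(\xi)$. $\square$

### A.5 Proof of Lemma 5.3

**Smoothness.** The functions $\nu_S$ have disjoint supports and bounded first and second derivatives, and they are nondecreasing along rays. So $M_z$ is $C$-smooth, does not depend on $x$, and satisfies

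$$0\le M_z\le W,\qquad\|\nabla M_z\|^2\le CW,\qquad\langle\nabla M_z,v\rangle\ge0.$$

The function $G=F_z+P$ is nonnegative and $C$-smooth, so $\|\nabla G\|^2\le CG$. The derivatives of $\theta(G/W)$ vanish unless $G\le2W$. Therefore

$$\|\nabla[\theta(G/W)]\|\le C/\sqrt W,\qquad\|\nabla^2[\theta(G/W)]\|\le C/W,$$

and $F_z+10\,\theta(G/W)M_z$ is $C$-smooth. It is nonnegative and at most $1$ at the origin, so its value and gradient are bounded on the support of $\omega$. Thus $\tilde\ell$ is $C_2$-smooth for a constant $C_2\ge1$ determined by $r_0$ and $C_1$.

Since $\theta(t)\le t$, we have $P+\omega F_z\le\tilde\ell(\cdot;z)\le11(P+\omega F_z)$. Lemma 5.2(a) then gives the factor $22$.

**PL near the origin.** Let $S$ be any data set, and suppose $\|w\|\le2r_0$. Put $\lambda_z=1+10\,\theta'M_z/W\in[1,11]$, and let $\bar\lambda$ be its average over $S$. Then

$$\nabla\tilde f_S=g+\bar\lambda\nabla P,\qquad g=\frac1{|S|}\sum_{z\in S}\big(\lambda_z\nabla F_z+10\,\theta\,\nabla M_z\big).$$

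By Lemma 5.2(b), the $x$-components of $g$ give $\|g\|\ge\|\gamma\|/2$, and $\langle g,w\rangle\ge-C\|\gamma\|\ge-2C\|g\|$. This constant $C$ does not depend on $r_0$ or $C_1$. Choose $r_0\ge4C$.

When $\nabla P\ne0$, it is a positive multiple of $w$ and $\|w\|>r_0$. Hence $\langle g,\nabla P\rangle\ge-\frac12\|g\|\|\nabla P\|$, and

$$\|\nabla\tilde f_S\|^2\ge\tfrac12\big(\|g\|^2+\|\nabla P\|^2\big)\ge\tfrac18\|\gamma\|^2+2P.$$

Since $\tilde f_S\le11(P+Ck\|\gamma\|^2)$, we obtain $\tilde f_S\le Ck\|\nabla\tilde f_S\|^2$.

**PL far from the origin.** If $\|w\|\ge2r_0$, then $P\ge4$, so $\theta=\frac32$ and $\tilde\ell=P+\omega(F_z+15M_z)$. The second term and its gradient are bounded independently of $C_1$. For large $C_1$, we therefore have $\tilde f_S\le2P$ and $\|\nabla\tilde f_S\|\ge\frac12\|\nabla P\|$. The same inequality follows.

After dividing by $C_2$, we have $0\le f_S\le\frac\kappa2\|\nabla f_S\|^2$ with $\kappa=C_3k$, and $f_S(0)\le1$. GD then converges to a point where $f_S=0$, as in Appendix A.2. So $f_S^*=0$ and $\ell\in\mathcal P_\kappa$. $\square$

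### A.6 Proof of Lemma 5.4

**The detectors.** Suppose $\operatorname{dist}(v,V_S)<\eta$ and $j\ge m+2$. Then $b_j(S)=\bar b(S)$, so $q=y_j/s_j$ is within $1/1000$ of the line $\mathbb R\bar b(S)$. If $\|q\|\ge1/16$, its direction is within $1/8$ of $\pm\bar b(S)$. Since $\|\pm\bar b(S)-\bar b(S')\|\ge1$, we get $\nu_{S'}(q)=0$ for all $S'\neq S$.

If also $\xi_j^S(v)>s_j/2$, then $\|q\|\ge1/8$ and the sign is positive, so $\nu_S(q)=1$. With Lemma 5.1(c), this gives

$$M_z=0\ \text{ if }S\notin\mathcal S_z,\qquad M_z\ge W-4F(\xi^S(v))\ \text{ if }S\in\mathcal S_z.\tag{6}$$

**An idealized run.** Draw a uniformly random orthonormal frame $o_1,\dots,o_K$ in $\mathbb R^d$. Answer the $t$th query using $Q_t/C_2$, where

$$Q_t(w)=P(w)+\omega(w)F\big(\sqrt2\langle o_1,w\rangle,\dots,\sqrt2\langle o_t,w\rangle,0,\dots,0\big).$$

Define $\mathcal E=Q_{T+1}(w_{T+1})$. Its law has the stated dependence. If $\omega(w_{T+1})<1$, then $\mathcal E\ge4$. Otherwise Lemma 5.1(c) gives

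$$\mathcal E\ge\frac14\sum_{j=T+2}^Ks_j^2\ge\frac1{12}e^{-T/k}.$$

**The coupling.** Take $o_j=Ua_j(S)$. In the idealized run, $w_t$ depends only on the algorithm's seed and $o_1,\dots,o_{t-1}$. Given these, $U$ sends any unit vector orthogonal to $a_1,\dots,a_{t-1}$ to a uniform unit vector in a subspace of dimension $d-t+1$. The conditional mean square distance from $U^\top w_t$ to $\operatorname{span}\{a_1,\dots,a_{t-1}\}$ is therefore at most $N\|w_t\|^2/(d-T)$.

By Markov's inequality and a union bound, except with probability $p$, this distance is less than $\eta$ for every $t\le T+1$ with $\|w_t\|\le4r_0$. We work on this event.

Near such a point $w_t$, Lemma 5.2(c) and (6) give $\tilde f_S=P+\omega F(\xi^S)$. Also $|\xi_j^S|<s_j/2$ for $j\ge t$. By Lemma 5.1(b), the coordinates after $t$ can be set to zero, so $\tilde f_S=Q_t$ near $w_t$. If instead $\|w_t\|>4r_0$, both functions equal $P$ nearby.

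By induction, the real and idealized runs coincide, which proves (a). Part (b) follows from (6), or from $\omega=0$ when the output is distant.

For (c), $\mathcal E\le W/8$ forces $\omega=1$, so $\mathcal E=P+F(\xi^S)$. Lemma 5.2(a,c) gives $F_z+P\ge\mathcal E/2$, and (6) gives $M_z\ge W/2$. Hence $J_z\ge10\cdot\frac{\mathcal E}{2W}\cdot\frac W2=\frac52\mathcal E$. $\square$

### A.7 Proof of Theorem 4.4

Set $k=\kappa/C_3$, $m=\lceil\log_2n\rceil$ and $K=\lceil T+m+1+k\rceil$. Let $\mathcal D$ be uniform on $Z=\{1,\dots,10n^2\}$. Let $\mathcal S$ consist of all sets of $n$ distinct examples, and let $\mathcal S_z=\{S\in\mathcal S:z\notin S\}$. With $e_0$ and the $e_z$ orthonormal, put

$$\varphi(z)=\sqrt{1-1/n}\,e_0+e_z.$$

The vectors $b_1(S)$ have unit norm, nonnegative inner products, and distances at least $\sqrt2/n$, as required. We may take $D=O(n^2)$. Some $d\le\operatorname{poly}(n,\kappa,T)e^{CT/\kappa}$ makes $p\le1/20$.

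A random sample lies in $\mathcal S$ with probability at least $19/20$. On the event of Lemma 5.4, $f_S(w)=\mathcal E/C_2\ge ce^{-CT/\kappa}$. If $f_S(w)\le W/(8C_2)$, then every unseen example has loss at least $\frac52f_S(w)$. These examples have probability at least $0.9$, so $R[w]\ge2f_S(w)$.

Finally, $W\ge cn^{-C/\kappa}$. The conclusion thus holds with probability at least $0.9$ for random $U$, and hence for some fixed $U$. $\square$

### A.8 Proof of Theorem 4.2

The upper bound follows from Proposition 4.1. For the lower bound, let $\Gamma$ be the worst-case stability of the algorithm.

First consider $\ell(w;z)=\frac12(w-z)^2$ with $z=\pm1$. Since $\ell(w;1)+\ell(w;-1)\ge1$, the expected losses at $z=1$ after training on the two constant data sets differ by at least $1-2\epsilon$. Changing one example at a time gives $\Gamma\ge1/(2n)$.

Now set $k=\kappa/C_3$, $I=\lceil\log_2n\rceil$ and $K=\lceil T+I+1+k\rceil$. For each $0\le m\le I$, we apply the construction with $Z=\{+,-,0,*\}$. Let $r=\lceil n2^{-m}\rceil\le3n2^{-m}$. With $e_0,e_+,e_-$ orthonormal, put

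$$\varphi(0)=\varphi(*)=\sqrt{1-r^2/n^2}\,e_0,\qquad\varphi(\pm)=\varphi(0)+e_\pm.$$

Let $S_\pm$ contain $r$ copies of $\pm$ and $n-r$ copies of $0$. The family $\mathcal S=\{S_+,S_-\}$ meets the requirements of Section 5.2. Take $\mathcal S_*=\{S_+\}$, and let every other $\mathcal S_z$ be empty. Use one dimension $d$ for all $m$, large enough that $p\le1/(100n)$. The law of $\mathcal E$ is then the same for all $m$.

We have $\tilde\ell(\cdot;*)-\tilde\ell(\cdot;0)=J_*$, and $S_+,S_-$ differ in $r$ examples. Stability at the two test points gives, for every $U$,

$$\mathbb EJ_*(\mathcal A(S_+))-\mathbb EJ_*(\mathcal A(S_-))\le2C_2r\Gamma.$$

Put $\tau_m=e^{-m/k}/24\le W/8$. Averaging over $U$ and applying Lemma 5.4 bounds the left side below by $\frac52\mathbb E[\mathcal E\mathbf 1\{\mathcal E\le\tau_m\}]-16p$. Since $p\le\Gamma/50$,

$$\mathbb E[\mathcal E\mathbf 1\{\mathcal E\le\tau_m\}]\le Cn2^{-m}\Gamma\qquad(0\le m\le I).\tag{7}$$

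The algorithm has error $\epsilon$, so Markov's inequality gives $\Pr[\mathcal E\le2C_2\epsilon]\ge\frac12-p\ge\frac13$. If $\epsilon\le(48C_2)^{-2}$, then $2C_2\epsilon\le\tau_{m_0}$ for $m_0=\lfloor\frac k2\log(1/\epsilon)\rfloor$. Using (7), $\mathcal E\ge\frac1{12}e^{-T/k}$ and $e^{1/k}/2\le2/3$, we obtain

$$\begin{aligned}\frac13&\le\Pr[\mathcal E\le\tau_I]+\sum_{m_0\le m<I}\Pr[\tau_{m+1}<\mathcal E\le\tau_m]\\&\le C\Gamma\Big(e^{T/k}+n\sum_{m\ge m_0}(2/3)^m\Big)\le C\Gamma\big(e^{T/k}+n\epsilon^{k/5}\big).\end{aligned}$$

Thus $\Gamma\ge c\min\{e^{-T/k},\epsilon^{-k/5}/n\}$. Combining this with $\Gamma\ge1/(2n)$ proves the theorem. $\square$
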